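# Greatest and maximal Eve-positional sublanguages of ω-regular languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that it is undecidable whether an ω-regular language has a greatest Eve-positional sublanguage. In contrast, one can decide whether a given ω-regular Eve-positional sublanguage is maximal among the ω-regular Eve-positional ones.

A language is Eve-positional if Eve needs no memory in the games that she wins with this objective. The Eve-positional sublanguages of a specification are thus its strengthenings for which memoryless controllers always suffice.

We also show that maximal ω-regular Eve-positional sublanguages need not exist. For one fixed ω-regular language, it is NP-complete whether a given periodic word belongs to some Eve-positional sublanguage. The proofs use the local preference properties of Colcombet and Idir and an ordering theorem of Casares and Ohlmann.

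## 1 Introduction

### Context

In reactive synthesis, a specification is a language $L\subseteq C^\omega$, and a controller is a winning strategy for Eve in a game with objective $L$. The simplest controllers are positional: their moves depend on the current vertex only. The language is *Eve-positional* if such strategies suffice in every game that Eve wins.

**Local preference properties.** Colcombet and Idir describe the ω-regular Eve-positional languages by three closure conditions.

**Theorem 1** ([CI26]). *An ω-regular language $L$ is Eve-positional exactly when it has the following local preference properties, where $u,u'\in C^*$, $v,v'\in C^+$ and $w,w'\in C^\omega$ are arbitrary:*

- (P1) *$uw,u'w'\in L$ implies $uw'\in L$ or $u'w\in L$;*
- (P2) *$uvw\in L$ implies $uv^\omega\in L$ or $uw\in L$;*
- (P3) *$u(vv')^\omega\in L$ implies $uv^\omega\in L$ or $uv'^\omega\in L$.*

**Repairing a specification.** A violation of these properties involves at most four words, which suggests repairing $L$ by removing words. Such a repair is sound, since a controller for the smaller language also satisfies $L$. This leads to our question: *is there a best repair, and can an algorithm tell?*

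### Contribution

Write $\mathrm{Pos}(L)$ for the set of ω-regular Eve-positional sublanguages of $L$, ordered by inclusion. Languages are given by Büchi automata. Our main result is that the existence of a best repair cannot be decided.

**Theorem 2.** *It is undecidable whether an ω-regular language $L$ has a greatest Eve-positional sublanguage. This holds whether or not the sublanguages are required to be ω-regular, and even if a maximal one is supplied with the input.*

It is nevertheless possible to decide whether a proposed repair can be enlarged.

**Theorem 3.** *Given an ω-regular language $L$ and $P\in\mathrm{Pos}(L)$, it is decidable whether $P$ is maximal in $\mathrm{Pos}(L)$.*

For prefix-independent $L$, a maximal element of $\mathrm{Pos}(L)$ is a greatest one (Corollary 17). Even in this case, very simple languages give rise to mean-payoff conditions and to hard problems.

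**Theorem 4.**

1. *Let $L\subseteq\{a,b\}^\omega$ consist of the words with infinitely many factors $aa$. A word $uv^\omega$ belongs to a member of $\mathrm{Pos}(L)$ if and only if $|v|_a>|v|_b$. The set $\mathrm{Pos}(L)$ has no maximal element.*
2. *There is a fixed prefix-independent ω-regular language $L$ for which the following problem is NP-complete: given $v$, does $v^\omega$ belong to a member of $\mathrm{Pos}(L)$?*

By Theorem 3, exhaustive search finds a maximal element of $\mathrm{Pos}(L)$ whenever one exists. We do not know whether the existence of a *maximal* element is decidable. In particular, we do not claim Theorem 2 for prefix-independent inputs.

### Related works

**Deciding Eve-positionality.** Kopczyński [Kop07] decided Eve-positionality over finite arenas for prefix-independent ω-regular languages. Casares and Ohlmann [CO24] treated all ω-regular languages, in polynomial time from a deterministic parity automaton. Newman and Plummer [NP26] independently found a characterisation close to Theorem 1. Kupferman and Shenwald [KS25] study games in which a player is restricted to positional strategies on a given arena. To our knowledge, the ordered set $\mathrm{Pos}(L)$ has not been studied before.

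**Ordered automata.** Ordered automata descend from Kopczyński's monotonic conditions [Kop06], Ohlmann's monotone graphs [Ohl23] and the ε-complete automata of [CO24]. Their Büchi form was studied by Idir [Idi26].

The closest earlier result is the ordering theorem of [CO25], recalled below as Theorem 5. It settles the dual question, about repairs that add words: the existence of a *least* Eve-positional superlanguage is decidable (Remark 7).

**Mean payoff and ordered groups.** The weights used for Theorem 4(1) are the usual ones for strict mean-payoff objectives, as in [OS24]. Ordered free groups were brought into the study of positionality by Kozachinskiy [Koz24]. For Theorem 4(2), we reduce from a problem on right orders that Metcalfe and Santschi [MS24] proved NP-complete.

### Structure of the paper

Section 2 fixes notation and recalls the ordering theorem. Sections 3, 4 and 5 prove Theorems 2, 3 and 4 respectively.

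## 2 General definitions

### 2.1 Words and languages

Alphabets are finite, $\varepsilon$ is the empty word, and $|v|_a$ is the number of occurrences of $a$ in $v$. The *residuals* of $L\subseteq C^\omega$ are the languages $u^{-1}L=\{w\mid uw\in L\}$ for $u\in C^*$. Property (P1) says that they form a chain under inclusion. The language $L$ is *prefix-independent* if it is its own only residual.

We use the effective Boolean closure of ω-regular languages, and the fact that each non-empty one contains an ultimately periodic word.

### 2.2 Games and strategies

We follow the conventions of [CO25]. A game is played from an initial vertex of a possibly infinite graph without sinks. The vertices are shared between Eve and Adam, and each edge carries a letter or $\varepsilon$. The owner of the current vertex picks the next edge, and Eve wins if the resulting word belongs to the objective.

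A language is *Eve-positional* if, in every game with this objective that Eve wins, she has a positional winning strategy. For ω-regular languages, allowing ε-edges and infinite arenas does not change the class [CO24].

Property (P1) holds for every Eve-positional language, ω-regular or not. The argument of [CI26] applies: Adam picks $u$ or $u'$, and then Eve, at a single vertex, picks $w$ or $w'$.

### 2.3 Ordered automata

An *automaton* $\mathcal A$ has finitely or countably many states, one of them initial. Its transitions are labelled by letters or by $\varepsilon$, and some are *accepting*. The language $L(\mathcal A,p)$ consists of the ω-words that label a path from $p$ with infinitely many accepting transitions. We write $L(\mathcal A)$ when $p$ is the initial state.

A *cycle* is a closed path, not necessarily simple. A *lasso* is a finite automaton in which every state is reachable and has exactly one outgoing transition.

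A total preorder $\preceq$ on the states is *compatible* if every ε-transition $p\to q$ satisfies $p\succeq q$, and $p\succ q$ when the transition is accepting. The automaton $\mathcal A^{\preceq}$ is then obtained by adding *jumps*:

- a non-accepting ε-transition $p\to q$ whenever $p\succeq q$;
- an accepting ε-transition $p\to q$ whenever $p\succ q$.

Automata of the form $\mathcal A^\preceq$ are called *ordered*.

**Theorem 5** ([CO25, Proposition 11], for memory 1). *Let $W$ be Eve-positional, and let $\mathcal A$ be an automaton with $L(\mathcal A)\subseteq W$. Assume that all its states are reachable, and that no infinite path of ε-transitions contains infinitely many accepting ones. Then $L(\mathcal A^{\preceq})\subseteq W$ for some compatible total preorder $\preceq$.*

In the original formulation, transitions are added to $\mathcal A$, preserving the hypotheses, so that for all $p,q$ there is an accepting ε-transition $p\to q$ or a non-accepting one $q\to p$. Our preorder is ε-reachability in that automaton. Sinks, which [CO25] excludes, can first be given non-accepting ε-loops.

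The following converse is known [Idi26]. We include a short derivation from Theorem 1.

**Lemma 6.** *Let $\mathcal A$ be a finite ordered automaton. Each language $L(\mathcal A,p)$ is Eve-positional, and each of its non-empty residuals has the form $L(\mathcal A,q)$.*

*Proof.* Write $L_p=L(\mathcal A,p)$. Because of the jumps, $p\succeq q$ implies $L_p\supseteq L_q$. Hence $u^{-1}L_p$ is empty or equals $L_q$, where $q$ is a highest state reachable from $p$ by reading $u$. This gives the second claim and (P1).

If a path labelled $v\in C^+$ leads from $q$ to a state strictly above $q$, then $v^\omega\in L_q$, since an accepting jump closes the path. If there is no such path, then $vw\in L_q$ implies $w\in L_q$. This gives (P2).

For (P3), take an accepting path labelled $(vv')^\omega$ from $q$. Let $q=q_0,q_1,\dots$ be its states between the successive factors $v,v',v,\dots$. We may assume that neither $v$ nor $v'$ leads from $q$ to a state strictly above $q$. Then $q_i\preceq q$ for all $i$, by induction.

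If $q_{i+1}\succ q_i$ for some $i$, the ω-power of the corresponding factor belongs to $L_{q_i}\subseteq L_q$. Otherwise the $q_i$ are eventually all equivalent. Some later segment contains an accepting transition, and closing that segment by a jump gives the same conclusion. ∎

**Remark 7.** Let $\mathcal A$ be a finite ε-free automaton for $L$, with all states reachable. The finitely many languages $L(\mathcal A^\preceq)$ are Eve-positional and contain $L$. By Theorem 5, every Eve-positional superlanguage of $L$ contains one of them. So one can compute the minimal Eve-positional superlanguages and decide whether there is a least one.

## 3 Greatest Eve-positional sublanguages

This section proves Theorem 2. We start with an example of the mechanism behind the reduction.

**Example 8.** Take states $p_0\prec p_1\prec\dots\prec p_m$, with a transition from $p_t$ to $p_{t+1}$ labelled $t\bmod 3$, and add the jumps. Every letter transition goes up, yet every path labelled $210$ goes down. Indeed, if it reads $2$ from $p_i$, then it reads $1$ from $p_{i-1}$ or below, and $0$ from $p_{i-2}$ or below.

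Now interleave these states with those of a second rising path. Forbid the cycles made of one step of the second path followed by $210$, $021$ or $102$. This prevents a single step of the second path from passing two consecutive inner states of the first. The symmetric prohibition then keeps the two paths in lockstep.

We shall use this idea to align a word with a shifted copy of itself. We first introduce an undecidable problem about such shifts, then define the languages of the reduction, and finally prove its two directions.

### 3.1 The shift problem

An *instance* consists of a finite set $T$, a subset $T_0$, symbols $s\in T_0$ and $f\in T\setminus T_0$, and relations $H,V\subseteq T^2$. We require that $(s,s)\notin V$, that $T\times\{f\}\subseteq V$, and that no pair of $H$ ends with $s$.

A *solution* consists of integers $0\le n<m$ and symbols $z_0,\dots,z_m\in T$ such that:

- $z_0=s$, $z_m=f$, and $z_0,\dots,z_n\in T_0$;
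- $(z_t,z_{t+1})\in H$ whenever $t<m$;
- $(z_t,z_{t+n})\in V$ whenever $t+n\le m$.

The requirements ensure that, in a solution, $n\ge1$ and $s$ occurs only as $z_0$.

**Lemma 9.** *It is undecidable whether an instance has a solution.*

*Proof.* It is undecidable whether a finite set $\Theta$ of Wang tiles can tile some non-empty rectangle with an entirely white border. This is the emptiness problem for recognisable picture languages [GR97, dPV97].

Put $T=\Theta\cup\{s,\sigma,\sigma',\bot,f\}$. Let $T_0$ consist of $s$, $\sigma$ and the tiles with a white top. The relation $H$ consists of:

- the horizontally matching pairs of tiles;
- $(s,\theta)$ and $(\sigma,\theta)$ for $\theta$ white on the left, and $(\theta,\sigma)$ for $\theta$ white on the right;
- $(\sigma,\bot)$, $(\bot,\bot)$, $(\bot,\sigma')$ and $(\sigma',f)$.

The relation $V$ consists of:

- the pairs $(\theta,\theta')$ such that $\theta'$ fits below $\theta$;
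- $(\theta,\bot)$ for $\theta$ white at the bottom;
- $(s,\sigma)$, $(\sigma,\sigma)$, $(\sigma,\sigma')$ and all of $T\times\{f\}$.

A tiled rectangle with rows $\rho_1,\dots,\rho_h$ of length $k$ gives the solution $s\rho_1\sigma\rho_2\cdots\sigma\rho_h\,\sigma\bot^k\sigma'f$, with $n=k+1$.

Conversely, every solution has $z_n=\sigma$ and ends with $\sigma\bot^k\sigma'f$ for some $k\geq1$. The window carrying this factor $\sigma\bot^k\sigma'$ starts at an index at least $n$, because $\bot\notin T_0$. Shift the window back by $n$ repeatedly, until it starts before index $n$.

By $V$, each shifted window holds $k$ tiles between two symbols of $\{s,\sigma\}$. By $H$ and $V$, these rows tile a rectangle whose left, right and bottom borders are white. The tiles of the last window precede $z_n=\sigma$, so they belong to $T_0$. Thus the top border is white too. ∎

### 3.2 The languages of the reduction

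Fix an instance, and put
$$D=T\times\mathbb Z/3,\qquad A=D\cup\{y\},\qquad C=A\cup\{\#\},\qquad a=(s,0).$$
The two components of a letter of $D$ are its *symbol* and its *phase*.

A *block of phase $j$* is a word $d_1yd_2\cdots yd_k$, with $k\ge1$ and all $d_i\in D$, such that $d_1$ has phase $j$ and no $d_i$ has phase $j+1$. The symbol $[X]$ of a block $X$ is that of its first letter.

Below, $X$ and $X'$ range over all blocks, and $Y_0,Y_1,Y_2$ range over blocks of consecutive phases $j,j+1,j+2$, for any $j$. Let $B$ be the regular set of words of the following forms:

- (B0) $y$;
- (B1) $Y_0\,y\,Y_1\,y$, where $([Y_0],[Y_1])\notin H$;
- (B2) $Y_0\,X\,yy\,Y_1\,y$, where $([Y_0],[X])\notin V$;
- (B3) $X\,Y_2\,y\,Y_1\,y\,Y_0\,yy$;
- (B4) $X\,yy\,Y_2\,y\,Y_1\,y\,Y_0$.

Let $F$ be the regular set of words of the following forms:

- (F1) $XX'$, where $[X]=s$ and $[X']\notin T_0$;
- (F2) $Xy\#$, where $[X]\ne f$.

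Let $M$ be the set of ω-words with no factor in $F$ and no suffix in $B^\omega$. Note that $a^\omega\in M$.

Let $K=ay^+(Dy^+)^*$. It consists of the words of $aA^*$ in which every letter of $D$ is followed by $y$. Define
$$
\begin{aligned}
L&=aA^\omega\ \cup\ (aA^*\setminus K)\,\#\,C^\omega\ \cup\ K\,\#\,M,\\
P&=aA^\omega\ \cup\ (aA^*\setminus K)\,\#\,C^\omega\ \cup\ K\,\#\,a^\omega .
\end{aligned}
$$
Both languages are effectively ω-regular, and $P\subseteq L\subseteq aC^\omega$. Every word of $L\setminus P$ has the form $u\#w$ with $u\in K$ and $w\neq a^\omega$.

**Lemma 10.** *The language $P$ is Eve-positional, and it is maximal among all Eve-positional sublanguages of $L$.*

*Proof.* Put
$$R=A^\omega\ \cup\ A^*\#a^\omega\ \cup\ \big(A^*\setminus y^*(Dy^+)^*\big)\#C^\omega,$$
and define $R'$ in the same way, with $y^+$ in place of $y^*$. After a word of $aA^*$ with no factor in $DD$, the residual of $P$ is $R$ if the word ends with $y$, and $R'$ otherwise. All residuals of $P$ belong to the chain
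$$\emptyset\subseteq\{a^\omega\}\subseteq P\subseteq R\subseteq R'\subseteq C^\omega,$$
which gives (P1).

Let $S$ be a residual and let $vw\in S$, with $v\in C^+$. If $S=C^\omega$, or if $v$ contains no $\#$, then $v^\omega\in S$. If $v$ contains $\#$, then $v^{-1}S$ is $C^\omega$ or $\{a^\omega\}$. In the first case $v^\omega\in S$, and in the second $w=a^\omega\in S$. This proves (P2). It also proves (P3), because the second case is impossible for $w=v'(vv')^\omega$. By Theorem 1, $P$ is Eve-positional.

Suppose that $Q$ is Eve-positional and $P\subsetneq Q\subseteq L$. Then $Q$ contains a word $u\#a^jw$, where $u\in K$ and $w$ does not start with $a$. It also contains $ay^\omega$. By (P1), it contains $w$ or $u\#a^jay^\omega$. The former is not in $aC^\omega$, and the latter is excluded from $L$ by (B0). This is a contradiction. ∎

### 3.3 Correctness of the reduction

We begin with the easier direction.

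**Lemma 11.** *If the instance has a solution, then some $Q\in\mathrm{Pos}(L)$ is not contained in $P$.*

*Proof.* Given a solution, consider the automaton with initial state $p_0$ and the following transitions, all accepting:
$$p_t\xrightarrow{(z_t,\ t\bmod 3)}q_t\xrightarrow{\ y\ }p_{t+1}\quad(0\le t\le m),\qquad p_{m+1}\xrightarrow{\ \#\ }p_0 .$$
Give $p_t$ height $2t$ and $q_t$ height $2(t+n)+1$. Order the states by height and add the jumps. The language $Q$ of this ordered automaton is Eve-positional by Lemma 6.

The path without jumps is labelled $(u\#)^\omega$ with $u\in K$, so $Q\not\subseteq P$. Since $p_0$ is the lowest state, $Q\subseteq aC^\omega$. To obtain $Q\subseteq L$, it therefore suffices to show that every ω-word labelling a path belongs to $M$.

Say that a block read along a path has *index* $i$ if its first letter is read by the transition leaving $p_i$. Its symbol is then $z_i$ and its phase is $i\bmod 3$. All its letters from $D$ are read from states $p_t$ with $t\le i$. Indeed, the subscript grows by at most one from one such letter to the next, and the phase of $i+1$ is excluded.

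After a block $X$ of index $i$, we thus have the following bounds.

| Word read | Height at most | Index of a block read next, at most |
|---|---|---|
| $X$ | $2(i+n)+1$ | $i+n$ |
| $Xy$ | $2(i+1)$ | $i+1$ |
| $Xyy$ | $2(i-n+1)$ | $i-n+1$ |

In a factor $Y_2yY_1yY_0$, the second row and the phases force the index to drop by at least one from each block to the next.

*No path is labelled in $F$.* A block with symbol $s$ has index $0$. A block read immediately after it has index at most $n$, hence a symbol in $T_0$. This excludes (F1). A block followed by $y\#$ has index $m$, hence symbol $f$. This excludes (F2).

*Every path labelled in $B$ ends strictly below its starting state.* For (B0), this follows from $n\ge1$. In the other cases, let $i$ be the index of the first block, so that the path starts at height at least $2i$.

- (B1) By $H$, the index of $Y_1$ is not $i+1$. Its phase then forces an index at most $i-2$. The final height is at most $2i-2$.
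- (B2) By $V$, the index of $X$ is at most $i+n-1$. So the index of $Y_1$ is at most $i$, and at most $i-2$ by its phase. The final height is at most $2i-2$.
- (B3) The index of $Y_2$ is at most $i+n$, and that of $Y_0$ is at most $i+n-2$. The final height is at most $2i-2$.
- (B4) The index of $Y_2$ is at most $i-n+1$, and that of $Y_0$ is at most $i-n-1$. The final height is at most $2i-1$.

Since the automaton is finite, no path is labelled in $B^\omega$. ∎

For the converse, we extract a solution from an arbitrary order.

**Lemma 12.** *If some Eve-positional $Q\subseteq L$, ω-regular or not, is not contained in $P$, then the instance has a solution.*

*Proof.* Choose $u\#w\in Q$ with $u\in K$ and $w\ne a^\omega$. Let $\mathcal A$ be the infinite path $0\to1\to2\to\cdots$ that spells this word, with all transitions accepting. Theorem 5 gives a total preorder with $L(\mathcal A^\preceq)\subseteq Q$. All paths below are paths of $\mathcal A^\preceq$.

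*Step 1: constraints on paths.* Since $Q\subseteq aC^\omega$, we have:

> (∗) Every state whose outgoing letter is not $a$ lies strictly above $0$.

Such a state occurs while $w$ is read. So, after reading $u\#$, a path can return to $0$, and from there reach any state. Moreover $(u\#)^{-1}L=M$, and every finite path extends to an accepting one. Hence no path is labelled in $F$, and no cycle is labelled in $B$.

*Step 2: two increasing sequences.* Choose a shortest word $c_0\cdots c_{N-1}\in K$ such that $c_0\cdots c_{N-1}\#$ labels a path from $0$. Put $c_N=\#$, and let $r_i$ be the source of the transition that reads $c_i$ on this path. Note that $r_0\preceq0$. Say that $i$ has *kind $q$* if $i\geq 1$ and $c_{i-1}\in D$, and *kind $p$* otherwise.

We claim that $r_i\prec r_j$ whenever $i<j$ have the same kind. Otherwise, a jump from $r_i$ to $r_j$ deletes the factor $c_i\cdots c_{j-1}$. Since the kinds agree, each letter of $D$ in the shorter word is still followed by $y$. The shorter word also starts with $a$. This is clear if $i>0$, and if $i=0$ then $r_j\preceq0$, so $c_j=a$ by (∗). The shorter word is thus in $K$, contradicting minimality.

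If $c_{i-1}=c_i=y$, then $i$ and $i+1$ both have kind $p$. So $r_i\prec r_{i+1}$, and $y$ labels a cycle, which (B0) excludes. Therefore $c_0\cdots c_{N-1}\in(Dy)^+$.

Factorise this word as $X_0yX_1y\cdots X_my$, where $X_t$ is a block of phase $t\bmod 3$. To do so, start each new block at the first subsequent letter of the next phase. Among the states $r_i$, let $p_t$ be the one at the first letter of $X_t$, let $q_t$ be the one at the letter $y$ following $X_t$, and let $p_{m+1}=r_N$. We have paths
$$p_t\xrightarrow{X_t}q_t\xrightarrow{\ y\ }p_{t+1},\qquad\text{with}\qquad p_0\prec\dots\prec p_{m+1}\quad\text{and}\quad q_0\prec\dots\prec q_m .$$

*Step 3: the boundary conditions and $H$.* Put $z_t=[X_t]$. Then $z_0=s$, and $z_m=f$ by (F2). For $t<m$, the word $X_tyX_{t+1}y$ labels a cycle, since $p_{t+2}\succ p_t$. By (B1), $(z_t,z_{t+1})\in H$.

By (∗), $p_0\prec q_0$. Let $n$ be the largest index with $p_n\preceq q_0$. For $t\le\min(n,m)$, the word $X_0X_t$ labels a path, so $z_t\in T_0$ by (F1). As $f\notin T_0$, it follows that $n<m$.

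*Step 4: lockstep.* We prove by induction that
$$p_{t+n}\preceq q_t\preceq p_{t+n+1}\qquad\text{whenever } t+n<m. \tag{1}$$
For $t=0$, this follows from the choice of $n$. Assume (1) for $t$, and assume $t+1+n<m$.

If $q_{t+1}\succeq p_{t+n+2}$, there is a cycle at $p_{t+1}$ labelled
$$X_{t+1}\;X_{t+n+2}\,y\,X_{t+n+1}\,y\,X_{t+n}\,yy .$$
It jumps from $q_{t+1}$ to $p_{t+n+2}$, then twice backwards along the sequence $(p_i)$, and finally from $p_{t+n+1}$ to $q_t$ before the last letter. This contradicts (B3).

If $q_{t+1}\preceq p_{t+n+1}$, there is a cycle at $p_{t+n}$ labelled
$$X_{t+n}\,yy\,X_{t+2}\,y\,X_{t+1}\,y\,X_t .$$
It jumps from $p_{t+n+1}$ to $q_{t+1}$ inside the factor $yy$, then twice backwards along $(p_i)$, and finally from $q_t$ to $p_{t+n}$. This contradicts (B4). So (1) holds for $t+1$.

*Step 5: the relation $V$.* Let $t+n<m$. By (1), we can jump from $q_t$ to $p_{t+n}$ and from $p_{t+n+1}$ to $q_t$. Together with the jump from $p_{t+2}$ to $p_t$, this gives a cycle at $p_t$ labelled
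$$X_t\,X_{t+n}\,yy\,X_{t+1}\,y.$$
By (B2), $(z_t,z_{t+n})\in V$. For $t+n=m$, the same holds because $T\times\{f\}\subseteq V$. We have obtained a solution. ∎

*Proof of Theorem 2.* By Lemma 10, $P$ is a maximal Eve-positional sublanguage of $L$. So a greatest one exists if and only if all of them are contained in $P$. By Lemmas 11 and 12, this happens exactly when the instance has no solution, whether or not the sublanguages are required to be ω-regular. Lemma 9 concludes. ∎

## 4 Maximal Eve-positional sublanguages

We now prove Theorem 3. The idea is that, if $P$ can be enlarged within $L$, then it can be enlarged by adding a single transition to some ordered automaton for $P$. That automaton may be large. However, inclusion in $L$ can be certified by cutting its order into boundedly many intervals, and Theorem 5 rebuilds a suitable order inside the intervals.

Fix an ω-regular language $L\subseteq C^\omega$ and $P\in\mathrm{Pos}(L)$. By Theorem 5, we can compute a finite ordered automaton $\mathcal A$ for $P$ with all states reachable. Let $\iota$ be its initial state, and put
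$$\mathcal S=\{L(\mathcal A,p)\mid p\text{ a state of }\mathcal A\}\cup\{\emptyset\}.$$
By Lemma 6, the members of $\mathcal S$ are Eve-positional and include all residuals of $P$. If some $S\in\mathcal S$ satisfies $P\subsetneq S\subseteq L$, then $P$ is not maximal. This can be tested, and **we assume from now on that there is no such $S$**.

We also compute a morphism $\alpha$ from $C^*$ onto a finite monoid $\mathbb M$ with two properties. First, $\alpha^{-1}(1)=\{\varepsilon\}$. Second, whether a product $u_0u_1\cdots$ of non-empty words belongs to $L$ depends only on the sequence $(\alpha(u_i))_i$. Büchi's congruence provides such a morphism.

### 4.1 Witnesses

Consider the following data:

- a lasso $\mathcal N$, disjoint from $\mathcal A$, with initial state $o$;
- a set $E$ of letter transitions of $\mathcal N$;
- for each state $p$ of $\mathcal A$ or $\mathcal N$, a language $\lambda(p)\in\mathcal S$ and sets $\mu(p),\nu(p)\subseteq\mathbb M$.

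The *type* of $p$ is $\tau(p)=(\mu(p),\nu(p))$. Types are compared by inclusion, and multiplied by elements of $\mathbb M$, componentwise.

Let $\mathcal H$ be the union of $\mathcal A$ and $\mathcal N$, with initial state $o$ and the following additional transitions:

- a non-accepting ε-transition $o\to\iota$;
- an accepting ε-transition $p\to q$ whenever $\tau(p)\subsetneq\tau(q)$.

Write $\mathcal H-E$ for this automaton with the transitions of $E$ removed. With unions ranging over the transitions $p\xrightarrow{c}q$ of $E$, put
$$U=\alpha^{-1}\Big(\bigcup\mu(q)\Big),\qquad Z=\alpha^{-1}\Big(\bigcup\nu(p)\alpha(c)\Big),\qquad \Lambda=\bigcup\lambda(q).$$

The data form a *witness* if the following conditions hold.

- (W1) $\mathcal N$ accepts a word outside $P$, and no ε-cycle of $\mathcal H$ contains an accepting transition.
- (W2) $\lambda(o)=P$, and $L(\mathcal H-E,p)\subseteq\lambda(p)$ for every state $p$.
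- (W3) The types form a chain. We have $1\in\mu(o)$, and $1\in\nu(q)$ for every target $q$ of a transition of $E$. Every transition $p\xrightarrow{c}q$ of $\mathcal H$, with $c\in C\cup\{\varepsilon\}$, satisfies $\tau(p)\alpha(c)\subseteq\tau(q)$.
- (W4) $U\,(\Lambda\cup Z^\omega)\subseteq L$.

**Lemma 13.** *If there is a witness, then $P$ is not maximal in $\mathrm{Pos}(L)$.*

*Proof.* We first order $\mathcal H$ while preserving (W2). Introduce a fresh letter $\langle S\rangle$ for each $S\in\mathcal S$. Add to $\mathcal A$ a new initial state strictly above all others, together with its jumps and a transition labelled $\langle L(\mathcal A,p)\rangle$ to each old state $p$. The language $W$ of this ordered automaton is Eve-positional, and $\langle S\rangle^{-1}W=S$ for all $S\in\mathcal S$.

Add to $\mathcal H-E$ a new initial state with a transition labelled $\langle\lambda(p)\rangle$ to each old state $p$. By (W1) and (W2), Theorem 5 applies to this automaton and $W$. Restricting the resulting preorder, we get a compatible total preorder on $\mathcal H$ such that
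$$L(\mathcal H^\preceq-E,p)\subseteq\lambda(p)\quad\text{for every state }p. \tag{2}$$

If $p\succeq q$, then $\tau(p)\subseteq\tau(q)$. Otherwise we would have $\tau(q)\subsetneq\tau(p)$, hence an accepting ε-transition $q\to p$, and so $q\succ p$. The inclusions of (W3) therefore hold for all transitions of $\mathcal H^\preceq$.

Let $Q=L(\mathcal H^\preceq)$. This language is ω-regular and Eve-positional. It contains $P$ because of the transition $o\to\iota$, and the inclusion is strict by (W1). To see that $Q\subseteq L$, consider a path from $o$ that accepts an ω-word.

- If the path avoids $E$, its label is in $\lambda(o)=P$ by (2).
- If it uses $E$ finitely many times, and at least once, cut it after the last use. The first part is labelled in $U$ by (W3), and the rest is labelled in $\Lambda$ by (2).
- If it uses $E$ infinitely often, cut it after each use. By (W3), its label is in $UZ^\omega$.

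In the last two cases, the label belongs to $L$ by (W4). ∎

**Lemma 14.** *If $P$ is not maximal in $\mathrm{Pos}(L)$, then there is a witness.*

*Proof.* Let $P\subsetneq Q\in\mathrm{Pos}(L)$, and choose an ultimately periodic word $w=c_0c_1\cdots$ in $Q\setminus P$. Put $R_i=(c_0\cdots c_{i-1})^{-1}P$. The sequence $(c_i,R_i)_i$ is ultimately periodic. Hence $w$ labels the path $\ell_0\xrightarrow{c_0}\ell_1\xrightarrow{c_1}\cdots$ of a lasso in which $R_i$ depends only on the state $\ell_i$. Make all transitions of this lasso accepting.

Take the union of the lasso and $\mathcal A$, with initial state $\ell_0$. Add a non-accepting ε-transition from $\ell_0$ to $\iota$, and one from each $\ell_i$ with $R_i\neq\emptyset$ to a state of $\mathcal A$ whose language is $R_i$. The resulting automaton accepts $P\cup\{w\}$. Theorem 5 turns it into an ordered automaton $\mathcal G$ with $L(\mathcal G)\subseteq Q$.

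*Isolating one transition.* Let $\mathcal G_j$ be obtained from $\mathcal G$ by removing the letter transitions of the lasso, except for the transitions $\ell_i\to\ell_{i+1}$ with $i<j$. Put $\lambda(p)=L(\mathcal G_0,p)$.

By compatibility, the preorder of $\mathcal G$ restricts to that of $\mathcal A$. So $\lambda(p)$ is the language in $\mathcal A$ of a highest state $q\preceq p$ of $\mathcal A$, or is empty if there is no such state. In particular, $\lambda(p)\in\mathcal S$. We also have $R_i\subseteq\lambda(\ell_i)$ for all $i$. Since $P\subseteq\lambda(\ell_0)\subseteq L$, our standing assumption gives $\lambda(\ell_0)=P$.

Let $j$ be least such that $L(\mathcal G_{j+1},p)\neq\lambda(p)$ for some state $p$. It exists because $\mathcal G$ accepts $w$. Let $e$ be the transition $\ell_j\xrightarrow{c_j}\ell_{j+1}$. Then $\mathcal G_j=\mathcal G_{j+1}-\{e\}$, and $L(\mathcal G_j,q)=\lambda(q)$ for every state $q$.

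Take $x\in L(\mathcal G_{j+1},p)\setminus\lambda(p)$. An accepting path for $x$ must use $e$. Cut it just before the first use, and write $x=x'x''$ accordingly. Since $x'$ labels a path of $\mathcal G_j$ from $p$ to $\ell_j$, we have $x'\lambda(\ell_j)\subseteq\lambda(p)$. Thus $x''\notin\lambda(\ell_j)$, and so $x''\notin R_j$. It follows that
$$c_0\cdots c_{j-1}x''\in L(\mathcal G_{j+1})\setminus P .$$

*Building the witness.* The accepting paths of $\mathcal G_{j+1}$ from $\ell_0$ that are labelled by an ω-word outside $P$ form a non-empty ω-regular set of sequences of transitions. Choose an ultimately periodic one, and copy it onto a fresh lasso $\mathcal N$, keeping labels and acceptance. Let $E$ be the set of copies of $e$.

Let $\pi$ send each state of $\mathcal N$ to the state it copies, and each state of $\mathcal A$ to itself. For a state $p$ of $\mathcal N$ or $\mathcal A$, set $\lambda(p)=\lambda(\pi(p))$ and
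$$
\begin{aligned}
\mu(p)&=\{\alpha(u)\mid u\text{ labels a path of }\mathcal G_{j+1}\text{ from }\ell_0\text{ to }\pi(p)\},\\
\nu(p)&=\{\alpha(u)\mid u\text{ labels a path of }\mathcal G_{j+1}\text{ from }\ell_{j+1}\text{ to }\pi(p)\}.
\end{aligned}
$$

Because of the jumps, $\pi(p)\succeq\pi(q)$ implies $\tau(p)\subseteq\tau(q)$. Hence the types form a chain, and $\tau(p)\subsetneq\tau(q)$ implies $\pi(p)\succ\pi(q)$. So $\pi$ maps the transitions of $\mathcal H$ to transitions of $\mathcal G_{j+1}$ with the same label, and accepting transitions to accepting ones. It maps $\mathcal H-E$ into $\mathcal G_j$. Conditions (W1), (W2) and (W3) follow.

For (W4), each word of $U$ has the same image under $\alpha$ as the label of a path of $\mathcal G_{j+1}$ from $\ell_0$ to $\ell_{j+1}$. Each word of $Z$ has the same image as the label of a cycle at $\ell_{j+1}$ that ends with the accepting transition $e$. Finally, $\Lambda\subseteq L(\mathcal G_{j+1},\ell_{j+1})$. Since $L(\mathcal G_{j+1})\subseteq L$, condition (W4) follows from the choice of $\alpha$. ∎

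### 4.2 Finding a witness

**Lemma 15.** *It is decidable whether a witness exists.*

*Proof.* There are finitely many choices of $\lambda,\mu,\nu$ on the states of $\mathcal A$. Fix one. Encode the remaining data by a finite word with one position for each state of $\mathcal N$, in the order of the lasso. The letter at a position records:

- the values of $\lambda,\mu,\nu$ at that state;
- the label of its outgoing transition, whether that transition is accepting, and whether it belongs to $E$;
- whether the state is the target of the last transition.

The alphabet of these codes is finite. We check that the codes of witnesses are effectively definable in monadic second-order logic.

The transition relation of $\mathcal H$ is first-order definable in the code, with the states of $\mathcal A$ treated as finitely many extra constants. Indeed, the added accepting ε-transitions depend only on the types of their endpoints. So (W3) is definable.

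Condition (W4) depends only on the images of $U$ and $Z$ in $\mathbb M$ and on $\Lambda\in\mathcal S$. There are finitely many possibilities, each definable, and each requiring one inclusion test between ω-regular languages.

For (W1) and (W2), fix Büchi automata for the complements of the members of $\mathcal S$. Both conditions express the presence or absence of cycles with prescribed kinds of transitions, reachable from prescribed states. These cycles lie in $\mathcal H$, or in the product of $\mathcal N$ or $\mathcal H-E$ with one of the fixed automata. Such reachability conditions are definable in monadic second-order logic.

Satisfiability of this logic over finite words is decidable, by the Büchi–Elgot–Trakhtenbrot theorem. ∎

Theorem 3 follows from the initial test on $\mathcal S$ together with Lemmas 13, 14 and 15.

## 5 Prefix-independent languages

This section proves Theorem 4. We first describe the periodic words that can survive a repair. For $v\in C^+$, let $\mathcal C_v$ be the automaton consisting of one cycle that spells $v$, with all transitions accepting.

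**Lemma 16.** *Let $L$ be ω-regular and prefix-independent, and let $v\in C^+$. The following are equivalent:*

1. *some Eve-positional sublanguage of $L$, ω-regular or not, contains a word $uv^\omega$;*
2. *$L(\mathcal C_v^\preceq)\subseteq L$ for some total preorder $\preceq$;*
3. *some prefix-independent member of $\mathrm{Pos}(L)$ contains $v^\omega$.*

*Proof.* For (1)⇒(2), apply Theorem 5 to the lasso that spells $uv^\omega$, with all transitions accepting, and restrict the preorder to its loop. This gives $uL(\mathcal C_v^\preceq)\subseteq L$, and we conclude by prefix-independence.

For (2)⇒(3), add to $\mathcal C_v^\preceq$ a new initial state strictly above all others, with its jumps and a non-accepting loop on every letter. This ordered automaton accepts the words that have a suffix labelling an infinite path of $\mathcal C_v^\preceq$. That language is prefix-independent, contains $v^\omega$, and is included in $L$. It is Eve-positional by Lemma 6.

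The implication (3)⇒(1) is immediate. ∎

**Corollary 17.** *If $L$ is ω-regular and prefix-independent, every maximal element of $\mathrm{Pos}(L)$ is its greatest element. For such $L$, it is therefore decidable whether a given $P\in\mathrm{Pos}(L)$ is greatest.*

*Proof.* Let $P$ be maximal, and let $uv^\omega\in Q\in\mathrm{Pos}(L)$. Lemma 16 gives a prefix-independent $P_v\in\mathrm{Pos}(L)$ containing $uv^\omega$. The union $P\cup P_v$ is Eve-positional by [CO24], or directly by Theorem 1. So it equals $P$. Thus $P$ contains all ultimately periodic words of $Q$, and $Q\subseteq P$. The second claim follows from Theorem 3. ∎

*Proof of Theorem 4(1).* Let $L$ consist of the words with infinitely many factors $aa$.

Suppose that a prefix-independent $Q\in\mathrm{Pos}(L)$ contains some $v^\omega$ with $|v|_a\le|v|_b$, and take $v$ shortest. Both letters occur in $v$, so some conjugate of $v$ has the form $abv'$. Since $(ab)^\omega\notin L$, the word $v'$ is non-empty, and (P3) gives $v'^\omega\in Q$. This contradicts minimality. By Lemma 16, the condition $|v|_a>|v|_b$ is necessary.

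Conversely, suppose that $\delta=(|v|_a-|v|_b)/|v|$ is positive. Give the state of $\mathcal C_v$ reached after a prefix $x$ of $v$ the height $|x|_a-|x|_b-\delta|x|$, and order the states by height. An $a$-transition changes the height by $1-\delta$, a $b$-transition changes it by $-1-\delta$, and jumps do not increase it.

Heights are bounded, so $|x|_a-|x|_b$ tends to infinity along the prefixes $x$ of any accepted word. Such a word has infinitely many factors $aa$. By Lemma 16, the condition is sufficient.

Finally, suppose that $P\in\mathrm{Pos}(L)$ is maximal. By Corollary 17, it contains $(a^{k+1}b^k)^\omega$ for all $k$. Choose $k\ge1$ such that the image of $b^k$ is idempotent in a finite monoid recognising $P$. Then $P$ contains $(a^{k+1}b^{2k})^\omega$, which violates the necessary condition. ∎

A *right order* on a group is a total order invariant under right multiplication. Let $\mathbb F$ be the free group on $a,b$. It is NP-complete to decide, given $w_1,\dots,w_n\in\mathbb F$, whether some right order satisfies $w_i>1$ for all $i$ [MS24].

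*Proof of Theorem 4(2).* Take $C=\{a,\bar a,b,\bar b,\#\}$. Let $L$ consist of the words that have finitely many factors $\#\#$ and have neither $(a\bar a)^\omega$ nor $(b\bar b)^\omega$ as a suffix.

The problem is in NP by Lemma 16. One guesses the preorder and tests the intersection of $\mathcal C_v^\preceq$ with a fixed automaton for the complement of $L$.

For hardness, write $w_1,\dots,w_n$ as non-empty words, with $\bar a$ and $\bar b$ standing for the inverses, and put $v=w_1\#\cdots w_n\#$. We show that condition (2) of Lemma 16 holds if and only if some right order makes all the $w_i$ positive.

Suppose that such a right order is given. To the state reached after a prefix $x$ of $w_i$, assign the value $(x,-|x|)\in\mathbb F\times\mathbb Z$, where $|x|$ is the length of $x$ as a word. Order the states lexicographically by value.

A transition labelled $c\ne\#$ acts on values by the increasing map $(g,k)\mapsto(gc,k-1)$. So every path labelled $a\bar a$ or $b\bar b$ ends strictly below its starting state. Every $\#$-transition goes from a value strictly above $(1,0)$ to the value $(1,0)$, so no path is labelled $\#\#$. Hence $L(\mathcal C_v^\preceq)\subseteq L$.

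Conversely, suppose that $L(\mathcal C_v^\preceq)\subseteq L$. Since the automaton is strongly connected, no path is labelled $\#\#$, and no cycle is labelled $a\bar a$ or $b\bar b$. Number the classes of the preorder $1,\dots,N$ in increasing order, and identify each state with its number.

For any transitions $p\xrightarrow{a}p'$ and $q'\xrightarrow{\bar a}q$, the absence of a cycle labelled $a\bar a$ shows that $p\le q$ implies $p'<q'$. For $x\in\{1,\dots,N\}$, put
$$\gamma(x)=\frac{x}{N+1}+\max\big(\{0\}\cup\{p'\mid p\xrightarrow{a}p'\text{ is a transition and }p\le x\}\big).$$
This map is strictly increasing, so it extends to an increasing bijection of $\mathbb R$. Every transition $p\xrightarrow{a}p'$ satisfies $\gamma(p)>p'$. Every transition $q'\xrightarrow{\bar a}q$ satisfies $\gamma(q)<q'$, that is, $\gamma^{-1}(q')>q$.

Let $a$ act by $\gamma$, and treat $b$ in the same way. We obtain a right action of $\mathbb F$ on $\mathbb R$ by increasing bijections, with $p\cdot c>p'$ for every transition $p\xrightarrow{c}p'$ of $\mathcal C_v$ such that $c\neq\#$.

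Let $\theta$ be the highest target of a $\#$-transition. All sources of $\#$-transitions lie strictly above $\theta$, since no path is labelled $\#\#$. The path that spells $w_i$ leads from such a target to such a source. Therefore $\theta\cdot w_i>\theta$ for all $i$.

Order the elements $g\in\mathbb F$ by the value $\theta\cdot g$, breaking ties with any fixed right order of $\mathbb F$. This standard construction gives a right order, and all the $w_i$ are positive in it. ∎
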